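# On the Convergence Rate of the EM Algorithm in High Dimension: A Tracy–Widom Law and a Critical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear rate at which the EM algorithm approaches the maximum likelihood estimate depends on the sample, and is therefore a random variable. Earlier analyses bound this variable when the sample size $n$ is much larger than the dimension $p$. We determine it for the symmetric two-component Gaussian mixture when $p/n\to\alpha$, at every signal-to-noise ratio. There is an explicit critical ratio $\alpha_c$. Below it, the rate converges to an explicit limit, which is strictly slower than the population rate. After centering by a statistic of the E-step weights, the rate has Tracy–Widom fluctuations of order $n^{-2/3}$. At $\alpha_c$ the rate converges to one, although the estimate remains informative. For large $\alpha$ the sample algorithm is faster than the population algorithm, so the rate is not monotone in the sample size. The proofs rest on the exact conditional law of the data given the estimate and its fitted values.

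## 1 Introduction

Dempster, Laird and Rubin [DLR] identified the local convergence rate of the EM algorithm with the largest fraction of missing information. Balakrishnan, Wainwright and Yu [BWY] obtained finite-sample guarantees by comparing the algorithm with its population version.

Wu, Yang, Zhao and Zhu [WYZZ] proposed to study the rate itself as a random variable. They constructed a data-dependent contraction factor and proved that it concentrates at its population value when $p\ll n$. They also observed that the sample algorithm sometimes beats the population algorithm, and remarked that the distribution of the rate is hard to compute. We compute it, for their Gaussian mixture model, in the regime where $p$ and $n$ are comparable.

### 1.1 Problem Setup

Let $Y_1,\dots,Y_n$ be i.i.d. from $\frac12\mathcal N(\theta^*,I_p)+\frac12\mathcal N(-\theta^*,I_p)$. A known noise variance can always be scaled to one. The signal-to-noise ratio $\eta=\|\theta^*\|>0$ is fixed, and $p/n\to\alpha\in(0,\infty)$. The log-likelihood ratio against $\theta=0$, the EM map and its Jacobian are

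$$
L_n(\theta)=\frac1n\sum_k\log\cosh(\theta^\top Y_k)-\frac{\|\theta\|^2}2,\qquad M_n(\theta)=\frac1n\sum_k\tanh(\theta^\top Y_k)\,Y_k,
$$

$$
J_n(\theta)=\frac1n\sum_k\operatorname{sech}^2(\theta^\top Y_k)\,Y_kY_k^\top .
$$

Let $\hat\theta_n$ be the maximum likelihood estimate (MLE), with the sign chosen so that $\hat\theta_n^\top\theta^*\ge0$. We study

$$
K_n=\lambda_{\max}\big(J_n(\hat\theta_n)\big),
$$

the linear rate that the algorithm attains at the MLE. Its population counterpart is $\kappa_0=\mathbb E\operatorname{sech}^2(\eta^2+\eta g)$, where $g\sim\mathcal N(0,1)$.

### 1.2 Main Results and Contributions

***Critical Ratio Theorem.*** Three scalar equations define a function $\kappa(\alpha)$ and a critical ratio $\alpha_c=\alpha_c(\eta)$. Theorem 3.1 shows that, for every $\eta>0$,

$$
\frac{\eta^4}{(1+\eta^2)^2}\le\alpha_c<\min\{1,\eta^4\},\qquad \kappa_0<\kappa(\alpha)<1\ \text{ for }0<\alpha<\alpha_c,\qquad\kappa(\alpha_c)=1 .
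$$

***Rate Law Theorem.*** Theorem 3.2 shows that $K_n\to\kappa(\alpha)$ in probability for $0<\alpha\le\alpha_c$. Below $\alpha_c$ it also gives the limit law

$$
n^{2/3}\,\frac{K_n-\hat\kappa_n}{\hat\sigma_n}\ \Rightarrow\ \mathrm{TW}_1 ,
$$

where $\mathrm{TW}_1$ is the Tracy–Widom law of the Gaussian orthogonal ensemble. The statistics $\hat\kappa_n$ and $\hat\sigma_n$ depend only on $p$, $n$ and the E-step weights at the MLE.

***On the Speed of the Sample Algorithm.*** The results have three consequences.

1. The posterior class probabilities determine the convergence rate up to an error of order $n^{-2/3}$, whose law is known. Neither $\theta^*$ nor $\eta$ is needed.
2. For $\alpha\le\alpha_c$ the sample algorithm is slower than the population algorithm with probability tending to one. As $\alpha\uparrow\alpha_c$, the number of iterations per digit of accuracy grows at least like $(\alpha_c-\alpha)^{-2}$. This happens strictly before the threshold $\alpha=\eta^4$ at which principal components lose the signal [BBP, LD+].
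3. For large $\alpha$ the sample algorithm is faster than the population algorithm with probability tending to one (Proposition 3.4). Thus removing data first slows the algorithm to a halt and eventually accelerates it.

### 1.3 Related Works

1. *EM on this model.* Population convergence is established in [XHM, DTZ], and finite-sample bounds in [BWY, WYZZ, DH+, WZ]. These works bound errors and iteration counts when $n$ exceeds $p$ by a large constant or logarithmic factor. They do not identify the limit of the rate when $p/n$ is fixed.
2. *Nonconvex estimation.* Replica calculations for mixture likelihoods go back to Barkai and Sompolinsky [BS], and our stability condition is that of de Almeida and Thouless [AT]. To locate the MLE we match Gordon's bound with approximate message passing, following [MR, VD+] and Bolthausen [Bo]. In [VD+] stability of the scalar optimizer is an assumption. Here we prove uniqueness and stability up to $\alpha_c$ for all $\eta$. Our use of a Gaussian comparison after conditioning is in the spirit of Celentano [Ce].
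3. *Hessian spectra.* The Kac–Rice formula has been applied to empirical risks at the exponential scale [MBB, AMS, MS], where it yields limiting spectral distributions. Liao and Mahoney [LM] study outliers at a parameter independent of the data. The Tracy–Widom theorems of [LS, KY, FJ] concern deterministic weights. In $J_n(\hat\theta_n)$ every weight depends on the whole sample. We know of no earlier edge fluctuation theorem for the Hessian at a high-dimensional M-estimator.

Section 2 reviews the algorithm, Section 3 develops the theory, and Section 4 discusses its limits. The longer proofs are in Appendices A and B. Appendix C states the results that we quote.

**Notations and Conventions.** Bold letters denote vectors in $\mathbb R^n$, on which functions act entrywise, and $\langle\mathbf f\rangle=n^{-1}\sum_kf_k$. The matrix $\mathbf Y$ has rows $Y_k^\top$. The letter $G$ denotes a matrix of independent standard normals. We write $\mathbb B_\epsilon(\theta)$ for the open ball, and "w.h.p." for "with probability tending to one". Convergence in $W_2$ means weak convergence together with convergence of second moments. Constants may depend on $\alpha$ and $\eta$.

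## 2 Review of the EM Algorithm

The algorithm iterates $\theta^{t+1}=M_n(\theta^t)$. Since $\nabla L_n(\theta)=M_n(\theta)-\theta$ and $\nabla^2L_n=J_n-I$, the MLE is a fixed point and $0\le K_n\le1$. If $K_n<1$, then $K_n$ is the supremum of $\limsup_t\|\theta^t-\hat\theta_n\|^{1/t}$ over EM sequences converging to $\hat\theta_n$ [OR, 10.1.4].

All three functions above are even in each $Y_k$. We may therefore assume that $Y_k\sim\mathcal N(\theta^*,I_p)$ and $\theta^*=\eta e_1$.

The population Jacobian $\mathbb EJ_n(\theta^*)$ has eigenvalue $\kappa_0=e^{-\eta^2/2}\,\mathbb E\operatorname{sech}(\eta g)$ on $e_1^\perp$. Its remaining eigenvalue, $e^{-\eta^2/2}\,\mathbb E[g^2\operatorname{sech}(\eta g)]$, is smaller.

**Proposition 2.1.** *Almost surely, the maximizer of $L_n$ is unique up to sign.*

*Proof.* The map $\mathbf Y\mapsto\max_\theta L_n(\theta)$ is convex, hence differentiable almost everywhere. At a point of differentiability its gradient equals $n^{-1}\tanh(\mathbf Y\theta)\theta^\top$ for every maximizer $\theta$. Multiplying by $\mathbf Y^\top$ shows that $\theta\theta^\top$ is the same for all maximizers. ∎

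## 3 Theory for the Convergence Rate

### 3.1 The Limiting Rate

#### 3.1.1 Definitions

Let $\xi\sim\mathcal N(\eta,1)$ and $g\sim\mathcal N(0,1)$ be independent. For $\chi>0$, let $\phi=\phi_\chi$ be the odd function whose value at $x>0$ is the unique $m\in(0,1)$ with $m=\tanh(x+\chi m)$. Given $(a,b,\chi)$, put

$$
x=a\xi+bg,\qquad m=\phi(x),\qquad h=x+\chi m,\qquad d=1-m^2=\operatorname{sech}^2h .
$$

Let $\pi$ be the density of $x$, and let $\nu=\int\pi\,\mathrm d\phi$. When $\chi<1$, the function $\phi$ is smooth and Lipschitz, and $\nu=\mathbb E\phi'(x)$. The *state equations* are

$$
\chi(1-\nu)=\alpha,\qquad \chi\eta\,\mathbb Em=\alpha a,\qquad \chi^2\,\mathbb Em^2=\alpha b^2. \tag{1}
$$

For a solution with $\chi<1$, define

$$
R(\alpha)=\frac{\chi^2}{\alpha}\,\mathbb E\phi'(x)^2,\qquad z(\tau)=\frac\alpha\tau+\mathbb E\frac d{1-\tau d},\qquad\kappa(\alpha)=\min_{0<\tau<1}z(\tau). \tag{2}
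$$

The function $z$ is strictly convex. It diverges at both endpoints, because $m$ has positive density at $0$. We call its minimizer $\tau_*$.

#### 3.1.2 The Critical Ratio Theorem

For $a',b'\ge0$ and a random variable $w$ with $\mathbb Ew^2\le\alpha$, coupled in any way with $(\xi,g)$, let

$$
\mathcal F(a',b',w)=\mathbb E\log\cosh\big(a'\xi+b'(g+w)\big)-\tfrac12(a'^2+b'^2).
$$

**Proposition 3.1.** *For every $\alpha>0$, the functional $\mathcal F$ has a unique maximizer. It has the form $(a,b,\chi m/b)$, where $b>0$ and $(a,b,\chi)$ solves (1). Any solution of (1) with $a,b,\chi>0$ is this one.*

*Proof.* See Appendix A.2. ∎

From now on $(a,b,\chi)$ denotes this solution and $\mathcal F^*$ the maximum value. We put $\zeta=g+\chi m/b$, so that $h=a\xi+b\zeta$.

**Theorem 3.1 (Critical Ratio Theorem).** *For every $\eta>0$ there is a number $\alpha_c$ with $\eta^4/(1+\eta^2)^2\le\alpha_c<\min\{1,\eta^4\}$ such that the following hold.*

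*(a) For $0<\alpha\le\alpha_c$ we have $a>0$ and $\chi<1$. Moreover $R<1$ on $(0,\alpha_c)$ and $R(\alpha_c)=1$.*

*(b) The function $\kappa$ is continuous on $(0,\alpha_c]$, with $\kappa(0+)=\kappa_0$ and $\kappa(\alpha_c)=1$. As $\alpha\uparrow\alpha_c$, we have $1-\kappa(\alpha)=O((\alpha_c-\alpha)^2)$.*

*(c) For $0<\alpha<\alpha_c$ we have $\kappa_0<\kappa(\alpha)<1$.*

*Proof.* See Appendices A.3 and A.6. ∎

The next inequality will show that the directions $\theta^*$ and $\hat\theta_n$ create no outlying eigenvalue. Put

$$
W=\frac{\tau_*d}{1-\tau_*d},\qquad \mathcal Q(f)=\min_{c\in\mathbb R}\big\{\mathbb E[W(f-cm)^2]+c^2\,\mathbb Em^2\big\}.
$$

**Proposition 3.2.** *If $\alpha<\alpha_c$, then $\mathcal Q(\beta_1\xi+\beta_2\zeta)<\tau_*\kappa(\alpha)\|\beta\|^2$ for every nonzero $\beta\in\mathbb R^2$.*

*Proof.* See Appendix A.5. ∎

### 3.2 The Empirical Rate

#### 3.2.1 The Conditional Law of the Data

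For $\theta\notin\mathbb Re_1$, write $\theta=a_\theta e_1+b_\theta e_\theta$, where $b_\theta>0$ and $e_\theta$ is a unit vector orthogonal to $e_1$. The *profile* of $\theta$ is

$$
\mathcal D=(\theta,\boldsymbol\xi,\boldsymbol\zeta),\qquad\boldsymbol\xi=\mathbf Ye_1,\qquad\boldsymbol\zeta=\mathbf Ye_\theta .
$$

It determines $\mathbf h=\mathbf Y\theta$, $\mathbf m=\tanh\mathbf h$ and $\mathbf d=1-\mathbf m^2$. We call it *stationary* if $\langle\mathbf m\boldsymbol\xi\rangle=a_\theta$ and $\langle\mathbf m\boldsymbol\zeta\rangle=b_\theta$.

Let $P$ be the orthogonal projection onto $\mathbf m^\perp$. Let $\mathbb P_{\mathcal D}$ be the law under which, in an orthonormal basis beginning with $e_1,e_\theta$,

$$
\mathbf Y=[\,\boldsymbol\xi,\ \boldsymbol\zeta,\ PG\,].
$$

If $\mathcal D$ is stationary, then $\theta$ is a critical point of $L_n$ under $\mathbb P_{\mathcal D}$. Let $\mathcal E$ be the event that $\theta$ is a global maximizer, and let $\hat{\mathcal D}_n$ be the profile of the MLE.

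**Lemma 3.1.** *On the event $\{a_{\hat\theta_n}>0,\ \hat\theta_n\notin\mathbb Re_1\}$, the conditional law of $\mathbf Y$ given $\hat{\mathcal D}_n=\mathcal D$ is proportional to $\det(I-J_n(\theta))\,1_{\mathcal E}\,\mathrm d\mathbb P_{\mathcal D}$.*

*Proof.* See Appendix B.1. ∎

A deterministic sequence of stationary profiles is *typical* if $(a_\theta,b_\theta)\to(a,b)$ and the empirical law of $(\boldsymbol\xi,\boldsymbol\zeta)$ converges in $W_2$ to the law of $(\xi,\zeta)$.

**Lemma 3.2.** *If $\alpha\le\alpha_c$, then $\hat{\mathcal D}_n$ satisfies both of these convergences in probability.*

*Proof.* See Appendix B.2. ∎

#### 3.2.2 The Spectrum under the Conditioned Gaussian Law

For $\tilde{\mathbf d}\in(0,1]^n$, define

$$
\tilde z(\tau)=\frac p{n\tau}+\Big\langle\frac{\tilde{\mathbf d}}{1-\tau\tilde{\mathbf d}}\Big\rangle\quad\Big(0<\tau<\frac1{\max_k\tilde d_k}\Big),\qquad \tilde\kappa=\tilde z(\tilde\tau),\qquad\tilde\sigma=\Big(\frac{\tilde z''(\tilde\tau)}2\Big)^{1/3}, \tag{3}
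$$

where $\tilde\tau$ minimizes $\tilde z$. In the next three statements $\alpha<\alpha_c$, and probabilities refer to $\mathbb P_{\mathcal D}$ along a typical sequence.

**Proposition 3.3.** *Let $\tilde{\mathbf d}\in(0,1]^n$ be deterministic with $\langle|\tilde{\mathbf d}-\mathbf d|\rangle\to0$, and let $\tilde J=n^{-1}\mathbf Y^\top\operatorname{diag}(\tilde{\mathbf d})\mathbf Y$. Then $\tilde\kappa\to\kappa(\alpha)$, the scale $\tilde\sigma$ has a positive limit, and*

$$
n^{2/3}\big(\lambda_{\max}(\tilde J)-\tilde\kappa\big)/\tilde\sigma\Rightarrow\mathrm{TW}_1 .
$$

**Lemma 3.3.** *For each $\kappa'>\kappa(\alpha)$ there is an $\epsilon>0$, independent of the sequence, such that w.h.p. $J_n\preceq\kappa'I$ throughout $\mathbb B_\epsilon(\theta)$.*

**Lemma 3.4.** $\mathbb P_{\mathcal D}(\mathcal E)\to1$.

*Proofs.* See Appendices B.3, B.4 and B.5. ∎

#### 3.2.3 The Rate Law Theorem

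Let $\hat d_k=\operatorname{sech}^2(\hat\theta_n^\top Y_k)$. This is four times the product of the two posterior class probabilities of $Y_k$. Let $\hat\kappa_n$ and $\hat\sigma_n$ be given by (3) with $\tilde{\mathbf d}=\hat{\mathbf d}$.

**Theorem 3.2 (Rate Law Theorem).** *Let $\eta>0$ and $p/n\to\alpha\in(0,\alpha_c]$.*

*(a) In probability, $K_n\to\kappa(\alpha)$ and $\|\hat\theta_n-\theta^*\|^2\to(a-\eta)^2+b^2$. In particular, $K_n\to1$ when $\alpha=\alpha_c$.*

*(b) If $\alpha<\alpha_c$, then for every $t\in\mathbb R$, in probability,*

$$
\mathbb P\Big(n^{2/3}\,\frac{K_n-\hat\kappa_n}{\hat\sigma_n}\le t\ \Big|\ \hat\theta_n,\hat{\mathbf d}\Big)\longrightarrow F_1(t),
$$

*where $F_1$ is the distribution function of $\mathrm{TW}_1$.*

*(c) If $\alpha<\alpha_c$ and $\kappa(\alpha)<\kappa'<1$, there is an $\epsilon>0$ such that w.h.p. every EM sequence started in $\mathbb B_\epsilon(\hat\theta_n)$ satisfies $\|\theta^t-\hat\theta_n\|\le\kappa'^{\,t}\|\theta^0-\hat\theta_n\|$ for all $t$.*

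*Proof.* The limit of the estimation error follows from Lemma 3.2. Suppose first that $\alpha<\alpha_c$. By the same lemma, it suffices to prove the other claims under the conditional laws of Lemma 3.1, along an arbitrary typical sequence. Write $J=J_n(\theta)$ and $D=\operatorname{diag}(\mathbf d)$.

*Step 1: smoothing the density.* Fix $\kappa'\in(\kappa(\alpha),1)$. Choose a smooth function $f$ with compactly supported derivative such that $f(t)\ge\log(1-t)$ on $[0,1)$, with equality on $[0,\kappa']$. Put $\mathcal L=\operatorname{tr}f(J)$, a function of $G$.

Its gradient consists of the last $p-2$ columns of $2n^{-1}PD\mathbf Yf'(J)$. Since $\|D^{1/2}\mathbf Yf'(J)\|_{\rm op}=\sqrt n\,\|J^{1/2}f'(J)\|_{\rm op}$, we have

$$
\|\nabla\mathcal L\|_{\rm op}\le Cn^{-1/2},\qquad\|\nabla\mathcal L\|_{\rm F}\le C. \tag{4}
$$

By Gaussian concentration, $\Xi=e^{\mathcal L}/\mathbb E_{\mathcal D}e^{\mathcal L}$ has bounded second moment.

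On $\mathcal E$ we have $0\preceq J\preceq I$, so $0\le\det(I-J)1_{\mathcal E}\le e^{\mathcal L}$. By Lemmas 3.3 and 3.4, the last inequality is an equality w.h.p. Hence the conditional law is within $o(1)$ of $\Xi\,\mathrm d\mathbb P_{\mathcal D}$ in total variation. Events that hold w.h.p. under $\mathbb P_{\mathcal D}$ therefore hold w.h.p. under the conditional law. Proposition 3.3 and Lemma 3.3 now give (a) and (c).

*Step 2: the density does not affect the edge.* Let $\psi$ be smooth and compactly supported, and put

$$
F=\psi\big(n^{2/3}(\lambda_{\max}(J)-\hat\kappa_n)/\hat\sigma_n\big).
$$

The statistics $\hat\kappa_n,\hat\sigma_n$ are determined by the profile. Almost everywhere, the gradient of $\lambda_{\max}(J)$ in $G$ has rank at most one and norm at most $2\sqrt{\lambda_{\max}(J)/n}$. So $\nabla F$ has nuclear norm at most $Cn^{1/6}$.

Let $G_t=tG+\sqrt{1-t^2}\,G'$, with $G'$ an independent copy of $G$. The Gaussian covariance identity, the bound (4), and the duality of the operator and nuclear norms give

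$$
|\operatorname{Cov}(\Xi,F)|=\Big|\int_0^1\mathbb E\big[\Xi(G)\operatorname{tr}\big(\nabla\mathcal L(G)^\top\nabla F(G_t)\big)\big]\mathrm dt\Big|\le Cn^{-1/3}.
$$

Thus $\mathbb E_{\mathcal D}[\Xi F]=\mathbb E_{\mathcal D}F+o(1)$, and Proposition 3.3 gives (b).

*Step 3: the critical point.* Let $\alpha=\alpha_c$, and now let $G$ be the last $p-1$ columns of $\mathbf Y$. Then

$$
1\ge K_n\ge\lambda_{\max}\big(n^{-1}G^\top\operatorname{diag}(\hat{\mathbf d})G\big).
$$

Fix a smooth $\psi\ge0$, compactly supported in $(1-\delta,\infty)$, with $\psi(1)>0$. For deterministic $\mathbf d\in[0,1]^n$, the computation in (4) shows that $p^{-1}\operatorname{tr}\psi(n^{-1}G^\top\operatorname{diag}(\mathbf d)G)$ is $C/n$-Lipschitz in $G$. A fixed deviation from its mean therefore has probability at most $2e^{-cn^2}$. A union bound covers all $\mathbf d\in\{0,1/n,\dots,1\}^n$.

Round $\hat{\mathbf d}$ to this grid, which changes the matrix by $O_{\mathbb P}(1/n)$ in norm. By Lemma 3.2 and (C4), the trace has a positive limit, because the limiting spectral law has right edge $\kappa(\alpha_c)=1$. Hence $K_n\ge1-\delta-o(1)$ w.h.p. ∎

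#### 3.2.4 Small Samples

**Proposition 3.4.** *For every $\alpha>0$,*

$$
K_n\le4(1+\eta+\sqrt\alpha)^2e^{2-2\alpha}+o_{\mathbb P}(1).
$$

*In particular, $K_n<\kappa_0$ w.h.p. for all sufficiently large $\alpha$.*

*Proof.* Fix $k$, and let $c=\|Y_k\|^2/n$, $h_k=\hat\theta_n^\top Y_k$ and $m_k=\tanh h_k$. Compare $\hat\theta_n$ with $\hat\theta_n+tY_k/n$. Bound $\log\cosh$ below by its tangent at every other observation, and use $M_n(\hat\theta_n)=\hat\theta_n$. This gives, for all real $t$,

$$
\log\cosh(h_k+tc)-\log\cosh h_k-tcm_k-t^2c/2\le0 .
$$

If $h_k=0$, letting $t\to0$ gives $c\le1$. Otherwise $t=-2m_k$ gives $c\le h_k/\tanh h_k\le1+|h_k|$. In both cases $\hat d_k\le4e^{2-2c}$. Finally, $\min_k\|Y_k\|^2/n\to\alpha$ and $\|\mathbf Y\|_{\rm op}/\sqrt n\le1+\eta+\sqrt\alpha+o_{\mathbb P}(1)$. ∎

## 4 Discussion

The rate of the EM algorithm on this model equals a statistic of the fitted weights plus a Tracy–Widom term of order $n^{-2/3}$. This description holds from $\alpha$ near zero up to the first ratio at which the rate reaches one. Since $I-J_n(\hat\theta_n)$ is the observed information per observation, Theorem 3.2 also gives the law of its smallest eigenvalue.

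The results are local, as are those of [WYZZ]. We do not show that an arbitrary starting point leads to the MLE. We also do not determine the fluctuations of the observable centering $\hat\kappa_n$ around $\kappa(\alpha)$, or the limit of $K_n$ for $\alpha>\alpha_c$.

## Appendix A. Proofs for the Limiting Rate

### A.1 Preliminaries

For $x>0$, the derivative $\phi'=d/(1-\chi d)$ is positive and decreasing. Also $\partial_\chi m=m\phi'$ and $\partial_xh=1+\chi\phi'$. We have $x\phi'\le m$ and $hd\le m$. Since $\chi<h/m\le1/d-2m^2/3$, we have $m^2\phi'\le3/2$. These bounds justify the differentiations below for every $\chi>0$.

Write $x=ry$ with $y\sim\mathcal N(s,1)$, where $r^2=a^2+b^2$ and $s=a\eta/r$. Put $\lambda=s/r$ and $T=\tanh(\lambda x)$. For an odd function $F$ we have $\mathbb EF=\mathbb E[TF]$, and Stein's identity reads

$$
\mathbb E[xF]=r^2\int\pi\,\mathrm dF+r^2\lambda\,\mathbb E[TF]. \tag{5}
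$$

In particular,

$$
\mathbb E[hm]=r^2\nu+rs\,\mathbb Em+\chi\,\mathbb Em^2. \tag{6}
$$

**Lemma A.1.** *For each $s\ge0$ and $\chi>0$ there is a unique $r>0$ with $r^2=\mathbb E[hm]$. With this $r$, let $v=\chi m/r$ and*

$$
A(s,\chi)=\chi(1-\nu),\qquad B(s,\chi)=\mathbb Ev/s,\qquad B(0,\chi)=\chi\nu .
$$

*Then $A=s\,\mathbb Ev+\mathbb Ev^2$ and $\chi\nu\le B<\chi$. The function $A$ is strictly increasing in both variables. The function $B$ is strictly decreasing in $s$ and strictly increasing in $\chi$.*

*Proof.* Fix $s$ and let $H(r,\chi)=\mathbb E[hm]$. If $r^2\le\chi$, then (6) and $\nu>\mathbb Ed$ give $H>r^2$.

Suppose $r^2\ge\chi$. Both partial derivatives of $H$ are positive, and

$$
rH_r+\chi H_\chi=\mathbb E[(hm+h^2d)(1+\chi\phi')]\le H+\mathbb E[h^2d]+2\chi\,\mathbb E[hm\phi'].
$$

The function $F=(m-hd)/2$ is odd and increasing, with $\mathrm dF/\mathrm dm=hm$. By (5),

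$$
2\chi\,\mathbb E[hm\phi']\le2\,\mathbb E[xF]<2\,\mathbb E[hF]=H-\mathbb E[h^2d].
$$

Hence $rH_r+\chi H_\chi<2H$. Thus $H/r^2$ is strictly decreasing for $r^2\ge\chi$, and it tends to zero. So $r$ is unique, and

$$
0<\frac{\partial\log r}{\partial\log\chi}=\frac{\chi H_\chi}{2H-rH_r}<1 .
$$

Both $r$ and $\chi/r$ increase with $\chi$. Therefore $|v|$ is strictly increasing in $\chi$ for each fixed $y\ne0$.

Let $\varphi$ be the standard normal density. The identity $A=s\,\mathbb Ev+\mathbb Ev^2$ follows from (6). Also

$$
B=\int_0^\infty v(y)\,\frac{\varphi(y-s)-\varphi(y+s)}s\,\mathrm dy ,
$$

with weight $2y\varphi(y)$ when $s=0$. So $A$ and $B$ increase with $\chi$.

Next, $H$ increases with $s$, because $|y|$ increases stochastically. Hence so does $r$. The quantity

$$
\nu(s,r)=\mathbb E\phi'(r|y|)+2\phi(0+)\varphi(s)/r
$$

is strictly decreasing in both arguments. Since $\partial_s\mathbb Em=r\nu$ at fixed $r$, we have $B=\chi\int_0^1\nu(ts,r)\,\mathrm dt$. This proves the monotonicity in $s$ and the bound $B\ge\chi\nu$. Finally, $B\le B(0,\chi)=\chi-A(0,\chi)<\chi$. ∎

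### A.2 Proof of Proposition 3.1

Let $\Psi(a',b')=\sup_w\mathcal F$ and $x'=a'\xi+b'g$. Put

$$
\Lambda_\chi(x)=\max_t\big\{\log\cosh(x+t)-t^2/(2\chi)\big\}.
$$

For $x\ne0$ the unique maximizer is $t=\chi\phi_\chi(x)$, and $\Lambda_\chi'=\phi_\chi$.

For $b'>0$ there is a unique $\chi'>0$ with $\chi'^2\,\mathbb E\phi_{\chi'}(x')^2=\alpha b'^2$. Use it as a Lagrange multiplier. The unique optimal $w$ is then $\chi'\phi_{\chi'}(x')/b'$, and

$$
\Psi(a',b')=\min_{\chi>0}\Big\{\mathbb E\Lambda_\chi(x')+\frac{\alpha b'^2}{2\chi}\Big\}-\frac{a'^2+b'^2}2, \tag{7}
$$

with the minimum attained at $\chi'$.

The function $\Psi$ is continuous and tends to $-\infty$ at infinity, so it has a maximizer $(a,b)$. This maximizer is not the origin, since $\Psi(\eta,0)$ is a positive Kullback–Leibler divergence. Also $b>0$. Indeed, at $b'=0$ the choice $w\propto\tanh(a\xi)$ gives $\mathcal F$ a positive derivative in $b'$.

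Differentiating $\mathcal F$ with the optimal $w$ fixed gives

$$
a=\eta\,\mathbb Em+a\nu,\qquad b=b\nu+\chi\,\mathbb Em^2/b .
$$

The first equation is trivially true when $a=0$. Together with $\mathbb Ew^2=\alpha$, these are the equations (1).

By (6), every solution of (1) has $\mathbb E[hm]=r^2$ and $A(s,\chi)=\alpha$. If $a>0$, it also has $B(s,\chi)=\alpha/\eta^2$. By Lemma A.1, along the level set $A=\alpha$ the variable $\chi$ is a strictly decreasing function of $s$. Hence $B$ is strictly decreasing along this set. So there is at most one solution with $a>0$, and at most one with $a=0$.

Suppose a maximizer has $a=0$. Compare it with $(bs/\eta,\ b\sqrt{1-s^2/\eta^2})$, whose multiplier $\chi_s$ tends to $\chi$ as $s\to0$. By (7),

$$
0\ge\mathbb E\Lambda_{\chi_s}(b(s+g))-\mathbb E\Lambda_{\chi_s}(bg)-\frac{\alpha b^2s^2}{2\eta^2\chi_s}=\frac{b^2s^2}2\Big(\nu-\frac\alpha{\eta^2\chi}+o(1)\Big).
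$$

Thus $B(0,\chi)\le\alpha/\eta^2$, and no solution has $a>0$. This proves the proposition. ∎

### A.3 Proof of Theorem 3.1(a) and (b)

By uniqueness, $(a,b,\chi)$ is continuous in $\alpha$. At $\alpha=0$, the function $\Psi$ is the population log-likelihood ratio. Hence $(a,b,\chi)\to(\eta,0,0)$ as $\alpha\to0$, and

$$
R=\frac{\chi\,\mathbb E\phi'^2}{1-\nu}\to0 .
$$

Since $\alpha<\chi$, the variable $\chi$ first reaches $1$ at some $\alpha_1<1$. The derivative $\phi_1'(x)\asymp|x|^{-2/3}$ is not square integrable at $0$. By Fatou's lemma, $R\to\infty$ as $\alpha\uparrow\alpha_1$. Define $\alpha_c<\alpha_1$ as the first point at which $R=1$.

Let $\alpha\le\alpha_c$ and put $W_0=\chi\phi'(x)=\mathrm dv/\mathrm dy$. The Gaussian Poincaré inequality, which is strict for the nonlinear function $v$, gives

$$
\operatorname{Var}v<\mathbb EW_0^2=\alpha R\le\alpha. \tag{8}
$$

If $a=0$, then $\operatorname{Var}v=A=\alpha$, a contradiction. So $a>0$.

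From $\alpha/\eta^2=B\ge\chi\nu$ and (1), we get $1-\nu\ge\eta^2\nu$. Since $\phi'\le1/(1-\chi)$, at $\alpha_c$ we have

$$
1=R\le\frac{\chi\nu}{(1-\chi)(1-\nu)}\le\frac\chi{(1-\chi)\eta^2}.
$$

Thus both $\chi$ and $1-\nu$ are at least $\eta^2/(1+\eta^2)$. This gives the lower bound on $\alpha_c=\chi(1-\nu)$.

For the upper bound, note that $\mathbb ET^2=\mathbb ET\le s^2$. Hence $B^2=(\mathbb E[vT])^2/s^2\le\mathbb Ev^2<\alpha$, which says that $\alpha<\eta^4$.

By (1) and (2),

$$
z(\chi)=1,\qquad z'(\chi)=\alpha(R-1)/\chi^2 .
$$

So $\tau_*>\chi$ and $\kappa<1$ below $\alpha_c$, while $\kappa(\alpha_c)=1$. Continuity of $\kappa$ follows from that of $(a,b,\chi)$. The bounds $\mathbb Ed\le\kappa\le z(\sqrt\alpha)$ give $\kappa(0+)=\kappa_0$.

Since $z''\ge2\alpha$, we have $1-\kappa\le z'(\chi)^2/(4\alpha)$. For $s>0$ and $\chi<1$, the monotonicities in Lemma A.1 hold with nonzero derivatives. Hence $A_sB_\chi-A_\chi B_s>0$. By the implicit function theorem $R$ is Lipschitz near $\alpha_c$, which gives the quadratic bound. ∎

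### A.4 Two Lemmas below the Critical Ratio

In the rest of Appendix A, $\alpha<\alpha_c$ and $\tau=\tau_*$. Put

$$
\omega=\mathbb EW,\qquad\rho=T/m,\qquad\bar\rho=\frac{\mathbb Em}{\mathbb Em^2}=\frac{\mathbb E[m^2\rho]}{\mathbb Em^2},\qquad\gamma^2=\frac{(\mathbb Em)^2}{\mathbb Em^2}.
$$

The equations $z'(\tau)=0$ and (1) give

$$
\mathbb EW^2=\alpha,\qquad\tau\kappa=\omega+\alpha,\qquad\kappa=\mathbb E[d(1+W)^2],\qquad B+\gamma^2=Br^2/b^2. \tag{9}
$$

We also use $W=\tau d(1+W)\ge W_0$.

**Lemma A.2.** *We have $\lambda<1$. The ratio $\rho$ lies in $(0,1)$ and increases with $|x|$. The ratio $Wx/m$ decreases with $|x|$. Moreover,*

$$
\mathbb E[Wd(1+W)]\ge\tfrac12\mathbb E[W(1+W)],\qquad\mathbb E[Wd^2]\ge\tfrac34\mathbb E[Wd]. \tag{10}
$$

*Proof.* Let $x_0\sim\mathcal N(r^2,r^2)$. If $\lambda\ge1$, then

$$
r^2=\mathbb E[hm]>\mathbb E[x\tanh x]\ge\mathbb E[x_0\tanh x_0]=r^2,
$$

which is impossible. For $x>0$, the ratio $\rho$ is the product of $\tanh(\lambda x)/\tanh x$ and

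$$
\frac{\tanh x}m=\frac{1-\tanh(\chi m)/m}{1-m\tanh(\chi m)}. \tag{11}
$$

Both factors are increasing and less than one.

Next, $Wx/m=\tau(h/m-\chi)/(1/d-\tau)$ is a quotient of power series in $m^2$ with positive coefficients. The ratios of the coefficients, $\frac{1-\chi}{1-\tau},\frac13,\frac15,\dots$, decrease. So the quotient decreases.

Under the measure $W\,\mathrm d\mathbb P$, the variable $|m|$ has density proportional to

$$
d^{-1/2}\cdot\frac{1-\chi d}{1-\tau d}\cdot e^{-x^2/(2r^2)}\,\frac{\cosh(\lambda x)}{\cosh h}.
$$

Every factor after $d^{-1/2}$ decreases with $|m|$, and so does $1+W$. The integrals of $d^{-1/2}$, $d^{1/2}$ and $d^{3/2}$ over $m\in(0,1)$ are in the ratio $8:4:3$. Chebyshev's association inequality now gives (10). ∎

**Lemma A.3.** $\omega<B+\frac34\gamma^2$.

*Proof.* By (9), (10) and $\kappa\le1$,

$$
\alpha=\tau\,\mathbb E[Wd(1+W)]\ge\tfrac\tau2(\omega+\alpha)\ge\tfrac12(\omega+\alpha)^2\ge2\omega\alpha .
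$$

So $\omega\le\frac12$. Put $Z=B+\frac34\gamma^2$. We may assume that $Z\le\frac12$.

The functions $W$, $W_0$ and $W/W_0$ all increase with $d$. The centered variable $W/\omega-W_0/\mathbb EW_0$ therefore changes sign once, from negative to positive. Multiplying it by the increasing function $W/\omega+W_0/\mathbb EW_0$ and taking expectations gives

$$
\alpha/\omega^2\ge\mathbb EW_0^2/(\mathbb EW_0)^2 .
$$

Now $\mathbb EW_0=\chi\nu\le B$. By (8) and (9),

$$
\mathbb EW_0^2\ge(1-\gamma^2)\,\mathbb Ev^2=(1-\gamma^2)\,\frac{\alpha B}{B+\gamma^2}.
$$

Hence

$$
(1-\gamma^2)\,\omega^2\le B(B+\gamma^2)=Z^2-\tfrac12Z\gamma^2-\tfrac3{16}\gamma^4<(1-\gamma^2)Z^2 . \qquad∎
$$

### A.5 Proof of Proposition 3.2

The variable $g'=(b(\xi-\eta)-ag)/r$ is standard normal and independent of $x$. By (1),

$$
\frac{a\xi+b\zeta}r=\frac hr,\qquad\frac{b\xi-a\zeta}r=g'+\frac{b\eta}r(1-\bar\rho m).
$$

So we can write

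$$
f=\beta_1\xi+\beta_2\zeta=t_1h+t_2\Big(1-\bar\rho m+\frac r{b\eta}g'\Big),\qquad\|\beta\|^2=r^2t_1^2+\frac{r^2}{b^2\eta^2}t_2^2 .
$$

Take $c=\chi t_1$ in the definition of $\mathcal Q$. Using (9) and $\chi^2\mathbb Em^2\le\alpha r^2$, we obtain

$$
\tau\kappa\|\beta\|^2-\mathcal Q(f)\ge C_{11}t_1^2+2C_{12}t_1t_2+C_{22}t_2^2 .
$$

With $u=\rho/\bar\rho$ and $\Gamma=(1+W)(1+W_0)$, the coefficients are

$$
\begin{aligned}
C_{11}&=r^2\omega-\mathbb E[Wx^2]=r^2\,\mathbb E[Wxm(2\Gamma-\lambda\rho)]>0,\\
C_{12}&=-\mathbb E[Wx(1-\bar\rho m)]=\bar\rho\,\mathbb E[Wxm(1-u)],\\
C_{22}&=B+\gamma^2-\mathbb E[W(1-\bar\rho m)^2]=B+\gamma^2-\omega-\bar\rho^2\,\mathbb E[Wm^2(1-2u)].
\end{aligned}
$$

The first line uses (5) with $F=xW$, and $\mathrm dW/\mathrm dx=-2m\Gamma W$. It remains to show that $C_{22}>C_{12}^2/C_{11}$.

We have $\mathbb E[m^2(1-u)]=0$. By Lemma A.2, both $1-u$ and $Wx/m$ decrease with $|x|$. Hence

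$$
0\le C_{12}\le\bar\rho\,\mathbb E[Wxm(1-u)_+].
$$

Since $\lambda\rho\le u$, we have $2\Gamma-\lambda\rho\ge2\Gamma(1-u)_+^2$. Let $F=Wm/\Gamma=\tau d(1-\chi d)m$. The Cauchy–Schwarz inequality and (5) give

$$
\frac{C_{12}^2}{C_{11}}\le\frac{\bar\rho^2}{2r^2}\,\mathbb E[xF]\le\frac{\bar\rho^2}2\big(\mathbb EF'+\mathbb E[uWm^2]\big),
$$

where $F'=\tau d(d-2m^2)+2\tau dm^2W_0$. Consequently,

$$
C_{22}-C_{12}^2/C_{11}\ge B+\gamma^2-\omega-\bar\rho^2\,\mathbb E\big[Wm^2+F'/2\big].
$$

Pointwise,

$$
Wm^2+F'/2=\tfrac12\tau d^2+\tau dm^2(W+W_0)\le\tfrac12\tau d^2+2\tau Wdm^2 .
$$

On the other hand, $\kappa\le1$ and (9) give

$$
\mathbb Em^2\ge\mathbb E[Wd(2+W)]\ge2\tau\,\mathbb Ed^2+3\tau\,\mathbb E[Wd^2]\ge2\tau\,\mathbb Ed^2+9\tau\,\mathbb E[Wdm^2],
$$

where the last step is (10). Therefore

$$
\bar\rho^2\,\mathbb E[Wm^2+F'/2]\le\tfrac14\bar\rho^2\,\mathbb Em^2=\tfrac14\gamma^2 .
$$

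Lemma A.3 completes the proof. ∎

### A.6 Proof of Theorem 3.1(c)

We showed in A.3 that $\kappa<1$. By (8) and $\alpha=s\,\mathbb Ev+\mathbb Ev^2$,

$$
\alpha-\mathbb E[WW_0]\le\alpha-\mathbb EW_0^2\le s\,\mathbb Ev+(\mathbb Ev)^2=(1+B)\chi\lambda\,\mathbb Em .
$$

Hence

$$
1-\kappa=z(\chi)-z(\tau)=\Big(\frac1\chi-\frac1\tau\Big)\big(\alpha-\mathbb E[WW_0]\big)<(1-\chi)(1+B)\lambda\,\mathbb Em .
$$

From $T\ge\lambda\tanh x$ for $x>0$ and (11), we get $\rho\ge\lambda(1-\chi)/(1-\chi m^2)$. Therefore

$$
\bar\rho\ge\lambda(1-\chi)(1+\chi\,\mathbb Em^2)\ge\lambda(1-\chi)(1+B\gamma^2),
$$

where we used $B<\chi$ and $\gamma^2=\bar\rho^2\mathbb Em^2\le\mathbb Em^2$. Since $\bar\rho\,\mathbb Em=\gamma^2$, the last two displays give

$$
\frac{1-\kappa}\kappa<\frac{(1+B)\gamma^2}{1-\gamma^2}. \tag{12}
$$

Let $q(t)=\mathbb E\tanh(t+\sqrt t\,g)=\mathbb E\tanh^2(t+\sqrt t\,g)$, so that $\kappa_0=1-q(\eta^2)$. We have $q'(t)=\mathbb E\operatorname{sech}^4(t+\sqrt t\,g)$. The Poincaré inequality then gives $q-q^2\le tq'$. Thus $q/(t(1-q))$ is nondecreasing.

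By Cauchy–Schwarz, $\gamma^2\le\mathbb ET^2=q(s^2)$. By (9), $\eta^2/s^2=1+B/\gamma^2\ge1+B$. So $(1-\kappa_0)/\kappa_0$ is at least the right side of (12), and $\kappa>\kappa_0$. ∎

## Appendix B. Proofs for the Empirical Rate

### B.1 Proof of Lemma 3.1

We work on the open set where $\theta\notin\mathbb Re_1$ and $\mathbf Y\theta\ne0$. Writing $\mathbf Y=[\boldsymbol\xi,\boldsymbol\zeta,G]$, we have

$$
\nabla L_n(\theta)=\big(\langle\mathbf m\boldsymbol\xi\rangle-a_\theta,\ \langle\mathbf m\boldsymbol\zeta\rangle-b_\theta,\ G^\top\mathbf m/n\big). \tag{13}
$$

For fixed $\theta$, this is a submersion in $\mathbf Y$. To see it, rotate the first two columns to $\mathbf h/\|\theta\|$ and a second column $\mathbf k$. The first component becomes $\langle\mathbf h\tanh\mathbf h\rangle/\|\theta\|-\|\theta\|$, which has nonzero gradient in $\mathbf h$. The remaining components are the linear forms $\mathbf k^\top\mathbf m/n$ and $G^\top\mathbf m/n$.

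By Sard's theorem, all critical points of $L_n$ off $\mathbb Re_1$ are therefore almost surely nondegenerate. The Kac–Rice formula gives

$$
\mathbb E\sum_{\theta\notin\mathbb Re_1:\ \nabla L_n(\theta)=0}F(\theta,\mathbf Y)=\int\mathbb E\big[F\,|\det(I-J_n(\theta))|\,\delta_0(\nabla L_n(\theta))\big]\,\mathrm d\theta .
$$

For continuous $F$ with compact support in the nondegenerate set, this follows by replacing $\delta_0$ with an approximate identity and integrating in either order. It extends to all Borel $F\ge0$, because both sides define Radon measures on that set.

The first two components of (13) depend only on $\mathcal D$. The factor $\delta_0(G^\top\mathbf m/n)$ turns the law of $G$ into the law of $PG$, multiplied by a function of $\mathcal D$. So the right side equals

$$
\int\mathbb E_{\mathcal D}\big[F\,|\det(I-J_n(\theta))|\big]\,\mu(\mathrm d\mathcal D)
$$

for a $\sigma$-finite measure $\mu$ on stationary profiles. Now include the factor $1_{\mathcal E}1\{a_\theta>0\}$ in $F$. By Proposition 2.1, only $\hat\theta_n$ then contributes to the sum. ∎

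### B.2 Proof of Lemma 3.2

For $t\in[-1,1]$, let $g,g_t$ be standard normals with correlation $t$, independent of $\xi$. Put

$$
\Upsilon(t)=\frac{\chi^2}{\alpha b^2}\,\mathbb E[\phi(a\xi+bg)\,\phi(a\xi+bg_t)].
$$

Then $\Upsilon(1)=1$. For $|t|<1$, Gaussian integration by parts and Cauchy–Schwarz give

$$
0<\Upsilon'(t)=\frac{\chi^2}\alpha\,\mathbb E[\phi'(a\xi+bg)\,\phi'(a\xi+bg_t)]<R\le1 .
$$

Hence

$$
\Upsilon(t)>t\qquad\text{for }-1\le t<1. \tag{14}
$$

*Lower bound on the maximum.* Write $\mathbf Y=[\boldsymbol\xi,G]$ and condition on $\boldsymbol\xi$. Start from a deterministic $\vartheta^0\in\mathbb R^{p-1}$ of norm $b$, with $\mathbf m^{-1}=0$, and iterate

$$
\mathbf x^j=a\boldsymbol\xi+G\vartheta^j-\chi\mathbf m^{j-1},\qquad\mathbf m^j=\phi(\mathbf x^j),\qquad\vartheta^{j+1}=\frac\chi\alpha\Big(\frac1nG^\top\mathbf m^j-\nu\vartheta^j\Big).
$$

By (C2) and (1), $\|\vartheta^j\|\to b$. The empirical law of $(\mathbf x^{j-1},\mathbf x^j)$ converges to that of $(a\xi+bg,\ a\xi+bg_{t_j})$, where $t_1=0$ and $t_{j+1}=\Upsilon(t_j)$. By (14), $t_j\to1$.

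Now $\mathbf Y(a,\vartheta^j)=\mathbf x^j+\chi\mathbf m^{j-1}$. Letting $n\to\infty$ and then $j\to\infty$ gives $\max L_n\ge\mathcal F^*-o_{\mathbb P}(1)$.

*Near-maximizers.* Every critical point has norm at most $\|\mathbf Y\|_{\rm op}/\sqrt n$, which is at most a constant $C$ w.h.p. Let $\mathcal T$ be the set of $\boldsymbol\zeta'\in\mathbb R^n$ for which there are $a',b'\in[0,C]$ satisfying both of the following:

- $\langle\log\cosh(a'\boldsymbol\xi+b'\boldsymbol\zeta')\rangle-\frac12(a'^2+b'^2)\ge\mathcal F^*-\delta$;
- the sum of $|a'-a|$, $|b'-b|$ and the $W_2$ distance between the laws of $(\boldsymbol\xi,\boldsymbol\zeta')$ and $(\xi,\zeta)$ is at least $\epsilon$.

We claim that for each $\epsilon>0$ there is a $\delta>0$ such that w.h.p. no unit vector $e$ has $Ge\in\mathcal T$. Together with the lower bound, this proves the lemma.

By (C1), it suffices to exclude points $\boldsymbol\zeta'=\mathbf g+\mathbf w$ of $\mathcal T$, where $\mathbf g$ is standard normal and $\langle\mathbf w^2\rangle\le\alpha+o(1)$. Suppose this fails for every $\delta$. Then there is a sequence of such points with $\delta\to0$, along which the empirical law of $(\boldsymbol\xi,\mathbf g)$ converges in $W_2$ to that of $(\xi,g)$.

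Pass to a subsequence along which $(a',b')$ and the empirical law of $(\boldsymbol\xi,\mathbf g,\mathbf w)$ converge. Second moments are bounded and $\log\cosh$ is Lipschitz, so the limit maximizes $\mathcal F$. By Proposition 3.1 it is $(a,b,\chi m/b)$. This limit has $\mathbb Ew^2=\alpha$, so the second moments converge as well. That contradicts the second condition. ∎

### B.3 Proof of Proposition 3.3

The convex functions $\tilde z$ converge to $z$ on $(0,1)$, together with their derivatives. Hence $\tilde\tau\to\tau_*$, $\tilde\kappa\to\kappa$ and $\tilde\sigma^3\to z''(\tau_*)/2$.

Let $\tilde D=\operatorname{diag}(\tilde{\mathbf d})$ and $V=[\boldsymbol\xi,\boldsymbol\zeta]$. Let the columns of $O$ be an orthonormal basis of $\mathbf m^\perp$, and put

$$
\Sigma=O^\top\tilde DO,\qquad X=O^\top G/\sqrt n,\qquad Q=\Sigma^{1/2}XX^\top\Sigma^{1/2},\qquad U=\Sigma^{-1/2}O^\top\tilde DV .
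$$

Then $U^\top U\preceq V^\top V$, so $\|U\|_{\rm op}=O(\sqrt n)$. The lower right block of $\tilde J$ is $X^\top\Sigma X$. Call its top eigenvalue $\lambda_\perp$, so that $\lambda_\perp\le\lambda_{\max}(\tilde J)$.

The eigenvalues of $\Sigma$ interlace those of $\tilde D$. Thus the function $z_\Sigma$ of (C3) equals $\tilde z+O(1/n)$ near $\tau_*$, together with its derivatives. By (C3)(a),

$$
n^{2/3}(\lambda_\perp-\tilde\kappa)/\tilde\sigma\Rightarrow\mathrm{TW}_1 .
$$

Let $\epsilon=1/20$ and $z_0=\lambda_\perp+n^{-2/3-\epsilon}$. It remains to prove that $\lambda_{\max}(\tilde J)<z_0$ w.h.p. By the Schur complement formula, this is equivalent to $S\prec z_0I_2$, where

$$
S=\frac1n\Big(V^\top\tilde DV+U^\top\big(z_0(z_0-Q)^{-1}-I\big)U\Big).
$$

For a deterministic unit vector $e$, let $f(z)=e^\top(z-Q)^{-1}e$, and let $z_1=\kappa_\Sigma+in^{-2/3}$. W.h.p. $|z_0-z_1|\le n^{-2/3+\epsilon}$. In that case every eigenvalue $t$ of $Q$ satisfies $|z_1-t|\le2n^{2\epsilon}(z_0-t)$. The spectral decomposition of $Q$ and (C3)(b) give

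$$
|f(z_0)-f(z_1)|\le2n^{3\epsilon}\,|\operatorname{Im}f(z_1)|\le Cn^{-1/3+4\epsilon}.
$$

We may therefore replace $z_0(z_0-Q)^{-1}$ by $(I-\tau_*\Sigma)^{-1}$ in $S$, at a cost of $o_{\mathbb P}(1)$. Woodbury's identity then gives

$$
S=n^{-1}V^\top(\tilde D^{-1}-\tau_*P)^{-1}V+o_{\mathbb P}(1).
$$

Let $\tilde{\mathbf W}=\tau_*\tilde{\mathbf d}/(1-\tau_*\tilde{\mathbf d})$. Since $P=I-\mathbf m\mathbf m^\top/\|\mathbf m\|^2$, the Sherman–Morrison formula gives

$$
\tau_*\,\beta^\top S\beta=\min_c\big\{\langle\tilde{\mathbf W}(V\beta-c\mathbf m)^2\rangle+c^2\langle\mathbf m^2\rangle\big\}+o_{\mathbb P}(1)\ \longrightarrow\ \mathcal Q(\beta_1\xi+\beta_2\zeta).
$$

By Proposition 3.2, the limit of $S$ is strictly below $\kappa I_2$. As $z_0\to\kappa$, the proof is complete. ∎

### B.4 Proof of Lemma 3.3

Fix $\kappa<\kappa_1<\kappa_2<\kappa'$. For $\mathcal S\subset\{1,\dots,n\}$, let $J^{\mathcal S}$ be $J_n(\theta)$ with the weights $d_k$, $k\in\mathcal S$, replaced by $1$.

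There is a $\delta>0$ with the following property. Along every typical sequence, for large $n$, the median of $\lambda_{\max}(J^{\mathcal S})$ is at most $\kappa_1$ whenever $|\mathcal S|\le\delta n$. Otherwise a diagonal argument would give a typical sequence and sets with $|\mathcal S|=o(n)$ that contradict Proposition 3.3.

The function $\lambda_{\max}(J^{\mathcal S})^{1/2}$ is $n^{-1/2}$-Lipschitz in $G$. So $\lambda_{\max}(J^{\mathcal S})>\kappa_2$ has probability at most $e^{-cn}$, where $c$ depends only on $\kappa_1,\kappa_2$. After decreasing $\delta$, a union bound shows that w.h.p. $J^{\mathcal S}\preceq\kappa_2I$ for all such $\mathcal S$.

Also $\|\mathbf Y\|_{\rm op}\le C\sqrt n$ w.h.p. For $\theta'\in\mathbb B_\epsilon(\theta)$, the weights $\mathbf d'$ at $\theta'$ then satisfy $\|\mathbf d'-\mathbf d\|\le C\epsilon\sqrt n$. The set $\mathcal S=\{k:d_k'>d_k+\sqrt\epsilon\}$ has at most $C^2\epsilon n$ elements, and

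$$
J_n(\theta')\preceq J^{\mathcal S}+C^2\sqrt\epsilon\,I .
$$

Choosing $\epsilon$ small proves the lemma. ∎

### B.5 Proof of Lemma 3.4

Along a typical sequence, $L_n(\theta)\to\mathcal F^*$. By Lemma 3.3, w.h.p. $L_n$ is strictly concave on some ball $\mathbb B_\epsilon(\theta)$, and $\theta$ is a critical point. It therefore suffices to show that w.h.p. no

$$
\theta'=a'e_1+\beta e_\theta+ce\qquad(a',c\ge0,\quad\|\theta'\|\le C,\quad e\perp e_1,e_\theta,\quad\|e\|=1)
$$

outside this ball has $L_n(\theta')\ge\mathcal F^*-\delta$, for some $\delta>0$.

We have $\mathbf Y\theta'=a'\boldsymbol\xi+\beta\boldsymbol\zeta+cPGe$. Apply (C1) in the space $\mathbf m^\perp$. This replaces $PGe$ by $P\mathbf g'+\mathbf w'$, where $\mathbf g'$ is standard normal, $\mathbf w'\perp\mathbf m$ and $\langle\mathbf w'^2\rangle\le\alpha+o(1)$.

If the claim fails for every $\delta$, we pass to a limit as in B.2. We obtain numbers $(a',\beta,c)\ne(a,b,0)$, a standard normal $g'$ independent of $(\xi,g)$, and a variable $w'$ with $\mathbb Ew'^2\le\alpha$ and $\mathbb E[w'm]=0$, such that

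$$
\mathbb E\log\cosh\big(a'\xi+\beta\zeta+c(g'+w')\big)-\tfrac12(a'^2+\beta^2+c^2)\ge\mathcal F^* .
$$

Let $b'=(\beta^2+c^2)^{1/2}$, which is positive by Proposition 3.1. With $w=\chi m/b$, put

$$
g''=\frac{\beta g+cg'}{b'},\qquad w''=\frac{\beta w+cw'}{b'} .
$$

Then $g''$ is standard normal and independent of $\xi$. Since $w$ and $w'$ are orthogonal, $\mathbb Ew''^2\le\alpha$. So $(a',b',w'')$ maximizes $\mathcal F$, with $g''$ in place of $g$. Proposition 3.1 forces

$$
a'=a,\qquad b'=b,\qquad w''=\chi\,\phi(a\xi+bg'')/b .
$$

The correlation of $g$ and $g''$ is $t=\beta/b$. The two expressions for $w''$ give $\alpha\Upsilon(t)=\mathbb E[ww'']=\alpha t$. By (14), $t=1$. Thus $(a',\beta,c)=(a,b,0)$, a contradiction. ∎

## Appendix C. Auxiliaries

**(C1) Gordon's inequality** ([Go]; see [TOH, Theorem 3]). Let $G$ be $N\times q$, let $\mathcal T\subset\mathbb R^N$ be closed, and let $\mathbf g\in\mathbb R^N$ and $\mathbf g_0\in\mathbb R^q$ be independent standard normal vectors. Then

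$$
\mathbb P\big(Ge\in\mathcal T\text{ for some unit vector }e\big)\le2\,\mathbb P\big(\operatorname{dist}(\mathbf g,\mathcal T)\le\|\mathbf g_0\|\big).
$$

This is the min–max comparison applied to $\min_{e,\,t\in\mathcal T}\max_{\|u\|=1}u^\top(Ge-t)$.

**(C2) State evolution** [BMN, Theorem 1 and Corollary 2]. Consider the iteration in B.2, with $\phi$ Lipschitz. For fixed $j$, empirical averages of pseudo-Lipschitz functions of $(\boldsymbol\xi,\mathbf x^0,\dots,\mathbf x^j)$ converge in probability to expectations under $x^i=a\xi+Z_i$. Here $(Z_i)$ is centered Gaussian and independent of $\xi$, with

$$
\mathbb EZ_0^2=b^2,\qquad\mathbb E[Z_0Z_{i+1}]=0,\qquad\mathbb E[Z_{i+1}Z_{l+1}]=\frac{\chi^2}\alpha\,\mathbb E[\phi(x^i)\phi(x^l)].
$$

Also $\|\vartheta^i\|^2\to\mathbb EZ_i^2$. The required Onsager coefficients are $\chi$ and $\mathbb E\phi'(x^i)=\nu$.

**(C3) The edge for deterministic weights.** Let $0\prec\Sigma\preceq I$ be deterministic of size $n-1$, with a limiting spectral law other than $\delta_0$. Let $X$ be $(n-1)\times N$ with independent $\mathcal N(0,1/n)$ entries, where $N/n\to\alpha$, and let $Q=\Sigma^{1/2}XX^\top\Sigma^{1/2}$. Let

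$$
z_\Sigma(\tau)=\frac N{n\tau}+\frac1n\operatorname{tr}\Sigma(I-\tau\Sigma)^{-1}
$$

attain its minimum $\kappa_\Sigma$ over $(0,1/\|\Sigma\|_{\rm op})$ at $\tau_\Sigma$. Suppose that $\tau_\Sigma$ has a limit in $(0,1)$. Then the top edge is regular in the sense of [FJ, KY], and the following hold.

(a) By [FJ, Theorems 2.9 and 2.11],

$$
n^{2/3}\,\frac{\lambda_{\max}(Q)-\kappa_\Sigma}{(z_\Sigma''(\tau_\Sigma)/2)^{1/3}}\Rightarrow\mathrm{TW}_1 .
$$

(b) Let $e$ be a deterministic unit vector, $\epsilon>0$ and $z_1=\kappa_\Sigma+in^{-2/3}$. By [KY, Theorem 3.14] and the square-root behaviour at a regular edge, w.h.p.

$$
\big|z_1e^\top(z_1-Q)^{-1}e-e^\top(I-\tau_\Sigma\Sigma)^{-1}e\big|\le n^{-1/3+\epsilon}.
$$

**(C4) The limiting spectrum** [MP, SC]. Let $G$ be $n\times N$ with $N/n\to\alpha$. Suppose the empirical law of a deterministic $\mathbf d\in[0,1]^n$ converges to that of $d$. Then the spectral law of $n^{-1}G^\top\operatorname{diag}(\mathbf d)G$ converges to a law whose support has right endpoint $\min_{0<\tau<1}z(\tau)$.
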